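\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\h}{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}
\begin{center}
{\bf A VARIATIONAL PRINCIPLE FOR VARIABLE ORDERING STRUCTURES\\ WITH NONCOMPACT SETS OF WAYS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} The variational principle of Bao, Mordukhovich, and Soubeyran gives variational traps in goal systems where changing the means is costly, while the ways of using them change for free within a compact set. We replace compactness by an exact condition. The ways range over a complete metric space and consume resources through a bounded continuous mapping. The only charge for changing them is the increase, if any, of one linear expenditure, at an arbitrarily small price chosen together with the trap. For a closed feasible set over a complete quasimetric space, we prove that this principle holds for all transitive cone-valued orderings with a common cost direction, and all level-closed payoffs bounded below in that direction, if and only if the feasible set has a recurrence property expressed through quasimartingales. The zero resource mapping gives the original principle, with a correction of its boundedness assumption. Recurrence holds for the allocation of resources in $L^1$, where neither compactness nor the Radon--Nikod\'ym property is available. We also obtain a scalar principle on bounded sets in which Ekeland's perturbation is needed only modulo a subspace with the Radon--Nikod\'ym property, after a small linear term is added.}

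\section{Introduction and Motivations}

We begin with the role of compactness in the existence of variational traps, then review the relevant literature and describe our results.

{\bf Variational Traps in Goal Systems.} In Soubeyran's variational rationality approach \cite{s09}, a change is {\em worthwhile} when its advantages cover its costs. A {\em variational trap} is a position that is worthwhile to reach and not worthwhile to leave. Bao, Mordukhovich, and Soubeyran \cite[Theorem~3.4]{bms1} extended the Ekeland variational principle \cite{e74} to obtain traps for an agent who chooses {\em means} in a quasimetric space, chooses a {\em way} of using them, and compares vector payoffs by cones that depend on the current payoff. Changes of ways are free in their theorem, and the set of ways is norm compact. Their alternative \cite[Corollary~4.1]{bms1} avoids compactness by charging a complete quasidistance for all changes of means and ways. We ask how much of this freedom can be kept when the ways do not form a compact set.

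{\bf Later Principles of the Ekeland Type.} The result of \cite{bms1} was developed further through fixed point and minimal point theorems \cite{bms2,bms3} and, for more general domination structures, through nonlinear scalarization \cite{best,bmst}. Very general ordering principles are due to Qiu \cite{q14} and to Hamel and Z\u alinescu \cite{hz}. They provide minimal elements when suitable decreasing sequences have lower bounds. With free and noncompact ways, however, there may be no minimal element to find, even for a continuous scalar payoff; see Section~2.2. Some perturbation in the ways is then unavoidable.

{\bf Linear Perturbations.} Stegall \cite{st78}, building on work of Bourgain \cite{b77}, proved that a lower semicontinuous function bounded below on a closed bounded convex set with the {\em Radon--Nikod\'ym property} (RNP) attains its minimum after a small linear perturbation. For perturbation principles with a fixed ordering cone see \cite{f01,fqt}, and for an RNP of mappings see \cite{gr}. Stegall's theorem does not use the cost of changing means, and the set of all ways lacks the RNP already in the allocation model below.

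{\bf Main Objectives and Contributions.} We charge a change of ways only for the {\em increase of one linear expenditure}, at an arbitrarily small price. The payoff and the ordering structure are not perturbed. Under the assumptions of Section~3 (completeness, a bounded continuous resource mapping, transitivity, level-closedness, and a lower bound in the cost direction) we prove the following.

{\bf (i)} A trap exists whenever the feasible set is {\em recurrent} (Theorem~\ref{main}). Recurrence involves the ways and the quasimetric on the means jointly.

{\bf (ii)} For closed feasible sets, recurrence is also {\em necessary}, already for scalar payoffs (Theorem~\ref{nec}).

{\bf (iii)} For bounded sets of ways in a Banach space, recurrence follows from weak compactness along paths of means of finite length. It also holds when the ways lie in a continuously moving translate of a set with the RNP (Proposition~\ref{suff}). This covers an $L^1$ allocation model and gives a scalar principle that joins those of Ekeland and Stegall (Corollaries~\ref{alloc} and \ref{es}).

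The price may depend on the initial position. We keep the transitivity and level-closedness assumptions of \cite{bms1}, so our theorem does not contain the later results that relax those two assumptions.

Several tools are borrowed. Martingale proofs of exposed point and perturbed minimization theorems appear in Kunen and Rosenthal \cite{kr} and Ghoussoub \cite{g93}. Our converse is modeled on the closed discrete sets of Huff and Morris \cite{hm}. Small tolerances are used as in the strong Ekeland principle \cite{ge88}, and for localization up to compact sets see \cite{bz} and its references. A separate difficulty comes from the variable cones, which may jump when a tolerance is added to the payoff. It is resolved in Lemma~\ref{nest} and in the proof of Theorem~\ref{main}.

{\bf Organization of the Paper.} Section~2 presents the model. Section~3 contains the variational principle and its converse. Section~4 gives sufficient conditions for recurrence and applications, and Section~5 concludes.

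\section{Goal Systems with Noncompact Ways}

\subsection{Means, Ways, and Expenditures}

The model is that of \cite{bms1} with one added ingredient, namely (iii).

{\bf (i)} {\em Means} are points $x\in X$, and $q(x,x')$ is the cost of passing from $x$ to $x'$.

{\bf (ii)} {\em Ways} are points $\omega$ of a metric space $(Y,d)$. Those available at $x$ form a set $\Omega(x)\subset Y$. The {\em feasible set} $\Phi:=\gph\Omega$ consists of the pairs $\phi=(x,\omega)$ with $\omega\in\Omega(x)$. We write $q(\phi,\phi'):=q(x,x')$.

{\bf (iii)} A way consumes {\em resources} $\rho(\phi):=\rho(\omega)$ in a real Banach space $E$. At a {\em price} $u\in E^*$ the {\em expenditure} is $u(\phi):=\langle u,\rho(\omega)\rangle$. The main cases are $E=\{0\}$, and $Y\subset E$ with $\rho$ the inclusion.

{\bf (iv)} {\em Payoffs} $f(\phi)\in P$ are to be decreased. Given cones $K[p]\subset P$, we write
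\[
p'\preceq p\iff p'\in p-K[p].
\]
Costs are paid in a fixed direction $\xi\in P$.

For a rate $r>0$ and a price $u$, put
\begin{equation}\label{cost}
c_u(\phi,\phi'):=rq(\phi,\phi')+u(\phi')-u(\phi),\qquad
c_u^+(\phi,\phi'):=rq(\phi,\phi')+\big(u(\phi')-u(\phi)\big)^+ .
\end{equation}
Both functions satisfy the triangle inequality, and $c_u^+=\max\{c_0,c_u\}$. The change from $\phi$ to $\phi'$ is {\em worthwhile} if $f(\phi')+c_u^+(\phi,\phi')\xi\preceq f(\phi)$. Thus every change of ways within the current budget is free. The case $u=0$ is the one studied in \cite[Theorem~3.4]{bms1}.

\subsection{Allocation of a Continuum of Resources}

The basic example of \cite{bms1} divides a finite-dimensional vector of means among $m\ge2$ activities. When the means are spread over a time interval, the example becomes
\begin{equation}\label{model}
\begin{gathered}
X=\Big\{x\in L^1[0,1]\;\Big|\;x\ge0,\ \int x\le1\Big\},\qquad q(x,x')=\int\big[\alpha(x'-x)^++\alpha'(x-x')^+\big],\\
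Y=\Big\{\omega\in(L^1[0,1])^m\;\Big|\;\omega^j\ge0,\ \sum_j\int\omega^j\le1\Big\},\qquad \Omega(x)=\Big\{\omega\in Y\;\Big|\;\sum_j\omega^j=x\Big\},
\end{gathered}
\end{equation}
with $\alpha,\alpha'>0$. An agent who likes to do one activity at a time, and also to keep the first two in balance, may have the continuous payoff
\begin{equation}\label{chat}
f(x,\omega)=1-\int_0^1|\omega^1-\omega^2|+\max_{0\le t\le1}\Big|\int_0^t(\omega^1-\omega^2)\Big|.
\end{equation}
The infimum of $f(x,\cdot)$ on $\Omega(x)$ is $1-\int x$. It is approached by $\omega^{1,2}=x(1\pm\chi_n)/2$, where $\chi_n$ are the Rademacher functions. For $x\ne0$ it is not attained, since this would require both $\omega^1=\omega^2$ and $\int|\omega^1-\omega^2|=\int x$. Hence, at the zero price, no trap can be reached from a pair whose payoff is less than $1$.

\section{Variational Principle for Recurrent Feasible Sets}

\begin{Definition}{\bf (quasimetric spaces).} A function $q:X\times X\to[0,\infty)$ is a {\sc quasimetric} if it satisfies the triangle inequality and vanishes exactly on the diagonal. A sequence $\{x_n\}$ {\sc converges} to $x$ if $q(x_n,x)\to0$. The space is {\sc complete} if every sequence with $\sup_{m\ge n}q(x_n,x_m)\to0$ has a limit, not necessarily unique.
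\end{Definition}

Closedness in $X\times Y$ always means sequential closedness for coordinatewise convergence. The following {\em standing assumptions} hold from now on.

{\bf (H1)} The quasimetric space $(X,q)$ and the metric space $(Y,d)$ are complete.

{\bf (H2)} The mapping $\rho:Y\to E$ is continuous and bounded.

\noindent Fix $R\ge1$ not smaller than the diameter of $\rho(Y)$. Then $|u(\phi')-u(\phi)|\le R\|u\|$ for all $\phi,\phi'$ and $u$.

\begin{Definition}{\bf (balanced processes and recurrence).} Let $\F_0\subset\F_1\subset\cdots$ be finite $\sigma$-algebras on a probability space, and let $\phi_n=(x_n,\omega_n)\in\Phi$ be constant on the atoms of $\F_n$. Put $b_n:=\Ex(\rho(\omega_{n+1})|\F_n)-\rho(\omega_n)$. The process $\{\phi_n\}$ is {\sc balanced} if
\[
\Ex\sum_{n=0}^\infty\big(q(x_n,x_{n+1})+\|b_n\|\big)<\infty .
\]
The set $\Phi$ is {\sc recurrent} if $\inf_{m\ne n}d(\omega_m,\omega_n)=0$ almost surely (a.s.) for every balanced process.
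\end{Definition}

In a balanced process the means have finite expected length and the resources form a quasimartingale. Subsets of recurrent sets are recurrent. Tails of balanced processes are balanced, so recurrence applies to all tails. We always discard atoms of probability zero. For a balanced process,
\[
e_n:=\Ex\Big(\sum_{j\ge n}\big(q(x_j,x_{j+1})+\|b_j\|\big)\;\Big|\;\F_n\Big)
\]
is a nonnegative supermartingale with $\Ex e_n\to0$. Consequently,
\begin{equation}\label{en}
e_n\to0\ \text{ a.s.},\qquad \Ex(q(x_n,x_m)|\F_n)\le e_n,\qquad \|\Ex(\rho(\omega_m)|\F_n)-\rho(\omega_n)\|\le e_n\quad(m\ge n).
\end{equation}

\begin{Theorem}{\bf (variational principle with one linear expenditure).}\label{main} Let $\Phi$ be recurrent, $f:\Phi\to P$, $\phi_0=(x_0,\omega_0)\in\Phi$, and $f_0:=f(\phi_0)$. Besides {\bf (H1)} and {\bf (H2)}, suppose that:

{\bf (A1)} $P$ is a real topological vector space, all the cones $K[p]$ are closed, convex, and pointed and contain $\xi\ne0$, and $\preceq$ is transitive.

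{\bf (A2)} For each $p\in P$ the set $\{\phi\in\Phi\,|\,f(\phi)\preceq p\}$ is closed in $X\times Y$.

{\bf (A3)} There is $\beta>0$ such that $f(\phi)+\beta\xi\not\preceq f_0$ for all $\phi\in\Phi$.

\noindent Take any $\varepsilon,\lambda,\delta>0$ and put $r:=\varepsilon/\lambda$ in \eqref{cost}. Then there are $u\in E^*$ with $\|u\|<\delta$ and $\phi_*=(x_*,\omega_*)\in\Phi$ such that, with $f_*:=f(\phi_*)$,
\begin{equation}\label{reach}
f_*+c_u^+(\phi_0,\phi_*)\xi\preceq f_0,
\end{equation}
and for every $\phi=(x,\omega)\in\Phi$
\begin{equation}\label{stay}
f(\phi)+c_u^+(\phi_*,\phi)\xi\preceq f_*\ \Longrightarrow\ x=x_*,\quad f(\phi)=f_*,\quad c_u^+(\phi_*,\phi)=0 .
\end{equation}
If {\bf (A3)} holds with $\beta=\varepsilon$, then $q(x_0,x_*)<\lambda$. If, moreover,
\begin{equation}\label{slack}
f(a)+\big(rq(\phi_0,a)+s\big)\xi\preceq f_0\quad\text{for some }a\in\Phi\text{ and }s>0,
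\end{equation}
then, whatever the value of $\beta$, we can choose $u$ and $\phi_*$ so that \eqref{stay} also holds with $c_u$ in place of $c_u^+$.
\end{Theorem}

We first record some consequences of {\bf (A1)}. If $p'\preceq p$ and $k\in K[p']$, transitivity gives $(p-p')/t+k\in K[p]$ for all $t>0$. Letting $t\to\infty$, we get
\begin{equation}\label{mono}
p'\preceq p\ \Longrightarrow\ K[p']\subset K[p].
\end{equation}
By pointedness, $\preceq$ is therefore a partial order. Adding inclusions and using \eqref{mono}, we also obtain
\begin{equation}\label{add}
\big[\,s\ge0,\ \ p'+s\xi\preceq p,\ \ p''+t\xi\preceq p'\,\big]\ \Longrightarrow\ p''+t'\xi\preceq p\ \text{ for all }t'\le s+t .
\end{equation}
We use Gerstewitz's functional $g_p(v):=\inf\{t\in\R\,|\,v\in t\xi-K[p]\}$; see \cite{grtz}. Since $K[p]$ is a closed convex cone containing $\xi$ but not $-\xi$, this functional takes values in $(-\infty,\infty]$ and is subadditive, with $g_p(0)=0$ and $g_p(v+t\xi)=g_p(v)+t$. Furthermore,
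\[
p'+t\xi\preceq p\iff g_p(p'-p)+t\le0,\qquad\text{and}\qquad p'\preceq p\ \Longrightarrow\ g_p\le g_{p'} .
\]

The proof of the theorem rests on two lemmas. Recurrence enters only through the first.

\begin{Lemma}{\bf (scalar localization).}\label{loc} Let $\Phi$ be recurrent, let $a\in A\subset\Phi$, and let $h:A\to\R$ be bounded below. For any $w\in E^*$ and $r,\eta,\gamma>0$ there are $b\in A$, $z\in E^*$, $\theta>0$, and a finite set $Z\subset Y$ such that
\[
\|z\|\le\gamma,\qquad h(b)+rq(a,b)\le h(a)+\gamma,
\]
and every $\phi=(x,\omega)\in A$ with $h(\phi)+c_z(b,\phi)\le h(b)+\theta$ satisfies
\begin{equation}\label{near}
\dist(\omega,Z)\le\eta,\qquad h(\phi)\ge h(b)-\eta,\qquad |w(\phi)-w(b)|\le\eta .
\end{equation}
\end{Lemma}
{\bf Proof.} Given a finite sequence $H=(\psi_0,\ldots,\psi_n)$ in $A$, let $A_H$ be the set of $\phi\in A$ that violate \eqref{near} when $b=\psi_n$ and $Z$ is the set of ways occurring in $H$. Call $H$ {\em terminal} if
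\[
\inf_{\phi\in A_H}\big[h(\phi)+c_z(\psi_n,\phi)\big]>h(\psi_n)\quad\text{for some }z\in E^*\text{ with }\|z\|\le\gamma,
\]
where $\inf\emptyset=\infty$. It suffices to find a terminal $H$ with $h(\psi_n)+rq(a,\psi_n)\le h(a)+\gamma$.

Put $\kappa_n:=2^{-n-2}\gamma$. We claim that for a nonterminal $H$ there is a finitely supported probability measure $\mu_H$ on $A_H$ with
\begin{equation}\label{lot}
\int\big[h+rq(\psi_n,\cdot)\big]\,d\mu_H+\gamma\Big\|\int\rho\,d\mu_H-\rho(\psi_n)\Big\|\le h(\psi_n)+\kappa_n .
\end{equation}
Otherwise the convex hull $G\subset E\times\R$ of the points
\[
\big(\rho(\phi)-\rho(\psi_n),\ h(\phi)+rq(\psi_n,\phi)-h(\psi_n)-\kappa_n\big),\qquad\phi\in A_H,
\]
misses the open convex cone $O:=\{(v,t)\,|\,t<-\gamma\|v\|\}$. Separation gives a functional $\langle z,v\rangle+\nu t$ that is negative on $O$ and nonnegative on $G$. Since $(0,-1)\in O$, we may take $\nu=1$, and negativity on $O$ then gives $\|z\|\le\gamma$. Nonnegativity on $G$ says that $h+c_z(\psi_n,\cdot)\ge h(\psi_n)+\kappa_n$ on $A_H$. Thus $H$ is terminal, a contradiction.

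Now define a process with $\psi_0=a$. While $H=(\psi_0,\ldots,\psi_n)$ is nonterminal, draw $\psi_{n+1}$ from $\mu_H$. At the first terminal sequence, stop and keep the last value forever. The generated $\sigma$-algebras are finite, and \eqref{lot} yields
\begin{equation}\label{super}
\Ex\big(h(\psi_{n+1})+rq(\psi_n,\psi_{n+1})\,\big|\,\F_n\big)+\gamma\|b_n\|\le h(\psi_n)+\kappa_n .
\end{equation}
Since $h$ is bounded below, summing the expectations shows that the process is balanced. The sequence $h(\psi_n)+\sum_{j\ge n}\kappa_j$ is a supermartingale bounded below, and $w(\psi_n)-\sum_{j<n}\langle w,b_j\rangle$ is an $L^1$-bounded martingale. By Doob's theorem, $h(\psi_n)$ and $w(\psi_n)$ converge a.s.

On almost every path that never stops, all late steps therefore violate the first inequality in \eqref{near}. The ways in a tail of such a path are at mutual distances greater than $\eta$. By recurrence, the process stops a.s. Finally, \eqref{super} and the triangle inequality give $\Ex[h(\psi_n)+rq(a,\psi_n)]\le h(a)+\gamma/2$ for all $n$. By Fatou's lemma the same bound holds for the final value of the process. Hence some terminal sequence has the required property. \h

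The second lemma uses the cones at auxiliary levels $p_k$ that lie slightly above the current payoffs. These levels decrease even when the payoffs do not, so no continuity of $K$ is needed.

\begin{Lemma}{\bf (reduction to a compact set of ways).}\label{nest} Let $\Phi$ be recurrent, and let {\bf (A1)} and {\bf (A2)} hold. Fix $r>0$, $x_0\in X$, and $p_0\in P$ such that $g_{p_0}(f(\cdot)-p_0)$ is bounded below on $\Phi$, and put
\[
S:=\{\phi=(x,\omega)\in\Phi\,|\,f(\phi)+rq(x_0,x)\xi\preceq p_0\}.
\]
Suppose that $a_0\in S$ and $u_0\in E^*$ satisfy $g_{p_0}(f(a_0)-p_0)+R\|u_0\|<0$. Then for every $\tau>0$ there are $u\in E^*$ and $\bar\phi=(\bar x,\bar\omega)\in S$ with
\begin{equation}\label{tau}
\|u-u_0\|\le\tau,\qquad g_{p_0}\big(f(\bar\phi)-f(a_0)\big)+c_u(a_0,\bar\phi)\le\tau,
\end{equation}
such that $T:=\{\phi\in S\,|\,f(\phi)+c_u(\bar\phi,\phi)\xi\preceq f(\bar\phi)\}$ is the product of $\{\bar x\}$ and a compact subset of $Y$, and $u(\phi)=u(\bar\phi)$ on $T$.
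\end{Lemma}
{\bf Proof.} {\em Step 1: the iterative procedure.} We construct $a_k\in S$, $u_k\in E^*$, $p_k\in P$, and $\theta_k,\eta_k>0$ with $p_{k+1}\preceq p_k$. Denote
\[
D_k^v(\phi,\phi'):=g_{p_k}\big(f(\phi')-f(\phi)\big)+c_v(\phi,\phi'),\qquad V_k:=\{\phi\in S\,|\,D_k^{u_k}(a_k,\phi)\le\theta_k\}.
\]
Each $D_k^v$ satisfies the triangle inequality, and $D_k^v\le D_j^v$ for $k\le j$. The construction will ensure that
\begin{equation}\label{I}
f(\phi)+\eta_k\xi\preceq p_k\quad\text{for all }\phi\in V_k .
\end{equation}
For $k\ge1$ it will also give $p_k=f(a_k)+4\eta_k\xi$ and a finite set $Z_k\subset Y$ such that, for all $\phi=(x,\omega)\in V_k$,
\begin{equation}\label{II}
\begin{gathered}
\dist(\omega,Z_k)\le\eta_k,\qquad |u_k(\phi)-u_k(a_k)|\le2\eta_k,\\
g_{p_k}\big(f(\phi)-f(a_k)\big)\ge-2\eta_k,\qquad rq(a_k,\phi)\le5\eta_k .
\end{gathered}
\end{equation}
Choose $\theta_0\in(0,\tau]$ so that $\eta_0:=-g_{p_0}(f(a_0)-p_0)-R\|u_0\|-\theta_0>0$. Then \eqref{I} holds for $k=0$ by subadditivity.

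Given the $k$th data, put $\eta:=\eta_{k+1}:=\eta_k/4$, $\gamma:=\min\{\theta_k/16,\eta\}/R$, and
\[
h(\phi):=g_{p_k}\big(f(\phi)-f(a_k)\big)+u_k(\phi)-u_k(a_k),\qquad A:=\{\phi\in S\,|\,h(\phi)<\infty\}.
\]
We have $h(a_k)=0$. The function $h$ is bounded below, because $p_k\preceq p_0$ and $f(a_k)\preceq p_0$ give
\[
g_{p_k}\big(f(\phi)-f(a_k)\big)\ge g_{p_0}\big(f(\phi)-f(a_k)\big)\ge g_{p_0}\big(f(\phi)-p_0\big).
\]
Apply Lemma~\ref{loc} with $a=a_k$ and $w=u_k$ to get $b,z,\theta,Z$, and set
\[
a_{k+1}:=b,\quad u_{k+1}:=u_k+z,\quad \theta_{k+1}:=\min\{\theta,\theta_k/2,\eta\},\quad p_{k+1}:=f(b)+4\eta\xi,\quad Z_{k+1}:=Z .
\]
Then
\begin{equation}\label{step}
D_k^{u_k}(a_k,a_{k+1})\le\theta_k/16,\qquad R\|u_{k+1}-u_k\|\le\theta_k/16 .
\end{equation}
In particular $b\in V_k$, and \eqref{I} gives $p_{k+1}\preceq p_k$.

Take $\phi\in V_{k+1}$ and put $t:=g_{p_{k+1}}(f(\phi)-f(b))$. Since $g_{p_k}\le g_{p_{k+1}}$, we have
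\[
h(\phi)-h(b)\le t+u_k(\phi)-u_k(b).
\]
Hence $\phi\in A$ and $h(\phi)+c_z(b,\phi)\le h(b)+\theta$, so \eqref{near} holds. This gives $\dist(\omega,Z)\le\eta$ and $t\ge-2\eta$. As $R\|z\|\le\eta$, it also gives $|u_{k+1}(\phi)-u_{k+1}(b)|\le2\eta$. The definition of $V_{k+1}$ now yields $t+rq(b,\phi)\le3\eta$. Thus $rq(b,\phi)\le5\eta$ and $g_{p_{k+1}}(f(\phi)-p_{k+1})=t-4\eta\le-\eta$. This proves \eqref{I} and \eqref{II} for $k+1$.

{\em Step 2: passage to the limit.} By \eqref{step} and $\theta_{k+1}\le\theta_k/2$, the prices converge to some $u$ with $R\|u-u_k\|\le\theta_k/8$. It follows that
\begin{equation}\label{in}
\big[\,\phi\in S,\ \ D_k^u(a_k,\phi)\le\theta_k/2\,\big]\ \Longrightarrow\ \phi\in V_k,
\end{equation}
and that for $m\ge k$
\[
D_k^u(a_k,a_m)\le\sum_{j=k}^{m-1}D_j^u(a_j,a_{j+1})\le\sum_{j\ge k}\theta_j/4\le\theta_k/2 .
\]
So $a_m\in V_k$ for $m\ge k$. By \eqref{II} and {\bf (H1)}, the means of the pairs $a_m$ converge to some $\bar x$. Their ways form a totally bounded set, so a subsequence of them converges to some $\bar\omega$. By \eqref{I} and {\bf (A2)}, the pair $\bar\phi:=(\bar x,\bar\omega)$ belongs to $\Phi$, and $\bar f:=f(\bar\phi)\preceq p_m$ for all $m$. Therefore
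\begin{equation}\label{lim}
g_{p_k}\big(\bar f-f(a_m)\big)\le g_{p_m}\big(\bar f-f(a_m)\big)\le4\eta_m\quad\text{for }m\ge\max\{k,1\}.
\end{equation}
Since $a_m\in S$, we get $g_{p_0}(\bar f-p_0)+rq(x_0,\bar x)\le4\eta_m+rq(a_m,\bar\phi)\to0$, that is, $\bar\phi\in S$. Along the chosen subsequence, $c_u(a_m,\bar\phi)\to0$ by the continuity of $\rho$. The triangle inequality and \eqref{lim} thus give
\begin{equation}\label{half}
D_k^u(a_k,\bar\phi)\le\theta_k/2\quad\text{for all }k .
\end{equation}
The case $k=0$, together with $\|u-u_0\|\le\theta_0$, proves \eqref{tau}.

{\em Step 3: the set $T$.} Let $\phi=(x,\omega)\in T$. Since $K[\bar f]\subset K[p_k]$, we have $D_k^u(\bar\phi,\phi)\le0$. By \eqref{half} and \eqref{in}, both $\phi$ and $\bar\phi$ lie in every $V_k$. Then \eqref{II} gives $|u_k(\phi)-u_k(\bar\phi)|\le4\eta_k$, and so $u(\phi)=u(\bar\phi)$. Using this equality, \eqref{II}, and \eqref{lim}, we obtain
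\[
-2\eta_k\le g_{p_k}\big(f(\phi)-\bar f\big)+g_{p_k}\big(\bar f-f(a_k)\big)\le-rq(\bar x,x)+4\eta_k\qquad(k\ge1).
\]
Hence $x=\bar x$. We conclude that
\[
T=\{\phi=(\bar x,\omega)\in\Phi\,|\,f(\phi)\preceq\bar f,\ u(\phi)=u(\bar\phi)\},
\]
where the pairs on the right belong to $S$ by \eqref{add}. The corresponding set of ways is closed by {\bf (A2)} and {\bf (H2)}, and totally bounded by \eqref{II}. It is therefore compact. \h

\noindent{\bf Proof of Theorem~\ref{main}.} We use the standard compactness argument for minimal points; cf.\ \cite{bo83}. If $T\subset\Phi$ is the product of a point and a nonempty compact set, then the sets $\{\phi\in T\,|\,f(\phi)\preceq p\}$ are compact. Each chain in $f(T)$ thus has a lower bound in $f(T)$, and Zorn's lemma gives a minimal element of $f(T)$.

Define $S$ as in Lemma~\ref{nest} with $p_0=f_0$, and put $g:=g_{f_0}$. The function $g(f(\cdot)-f_0)$ is bounded below by {\bf (A3)}. Let
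\[
S':=\{a\in S\,|\,g(f(a)-f_0)<0\}.
\]

{\em Case 1: $S'\ne\emptyset$.} We first apply Lemma~\ref{nest} in such a way that $\|u\|<\delta$ and $\bar\phi$ satisfies \eqref{reach}.

$\bullet$ Suppose that some $a_0\in S'$ has $\rho(a_0)\ne\rho(\phi_0)$. Choose $u_0$ with $\ell:=u_0(\phi_0)-u_0(a_0)>0$, so small that $\|u_0\|<\delta/2$ and the lemma applies. Take $\tau<\delta/2$ with $(1+R)\tau\le\ell$. From $a_0\in S$ and \eqref{tau} we get
\[
g\big(f(\bar\phi)-f_0\big)+c_u(\phi_0,\bar\phi)\le u(a_0)-u(\phi_0)+\tau\le-\ell+R\tau+\tau\le0 .
\]
The left side is also nonpositive with $c_0$ in place of $c_u$, since $\bar\phi\in S$. This gives \eqref{reach} for $\bar\phi$.

$\bullet$ Suppose that $\rho=\rho(\phi_0)$ on $S'$. Take any $a_0\in S'$, $u_0=0$, and $\tau<\delta$ with $(1+R)\tau<-g(f(a_0)-f_0)$. Then \eqref{tau} gives $g(f(\bar\phi)-f_0)<0$, so $\bar\phi\in S'$. Hence $c_u^+(\phi_0,\bar\phi)=rq(\phi_0,\bar\phi)$, and \eqref{reach} for $\bar\phi$ follows from $\bar\phi\in S$.

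Now choose $\phi_*\in T$ with $f_*$ minimal in $f(T)$. Then $f_*\preceq f(\bar\phi)$, and the costs of moving to or from $\phi_*$ equal those for $\bar\phi$. Thus \eqref{reach} follows from \eqref{add}. If $\phi$ satisfies the premise of \eqref{stay}, then \eqref{add} shows first that $\phi\in S$ and then that $\phi\in T$. Consequently $x=x_*$, the cost is zero, and $f(\phi)=f_*$ by minimality.

{\em Case 2: $S'=\emptyset$.} Then $q(x_0,x)=0$ on $S$, so $S=\{(x_0,\omega)\in\Phi\,|\,f(x_0,\omega)\preceq f_0\}$. This set is closed and recurrent. Apply Lemma~\ref{nest} to the feasible set $S$ with the zero scalar payoff and
\[
P=\R,\quad K\equiv\R_+,\quad \xi=p_0=1,\quad a_0=\phi_0,\quad u_0=0,\quad \tau=\delta/2 .
\]
We obtain $u$ and $\bar\phi$ such that $T=\{\phi\in S\,|\,u(\phi)\le u(\bar\phi)\}$ is compact and $u(\cdot)$ is constant on it. So $T$ is the set of minimizers of $u(\cdot)$ on $S$.

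Return to the original data and choose $\phi_*\in T$ with $f_*$ minimal in $f(T)$. Then $c_u^+(\phi_0,\phi_*)=0$, which gives \eqref{reach}. The premise of \eqref{stay} implies $f(\phi)+c_u^+(\phi_*,\phi)\xi\preceq f_0$. Hence $\phi\in S$, and $c_u^+(\phi_*,\phi)=0$ because $S'=\emptyset$. Thus $\phi\in T$, and $f(\phi)=f_*$ by minimality.

{\em The additional assertions.} If $q(x_0,x_*)\ge\lambda$, then \eqref{reach} gives $f_*+\varepsilon\xi\preceq f_0$, which is excluded when $\beta=\varepsilon$. Under \eqref{slack}, apply Lemma~\ref{nest} with $a_0=a$, $u_0=0$, and $\tau<\delta$ such that $(1+2R)\tau\le s$. By \eqref{tau},
\begin{equation}\label{room}
g\big(f(\bar\phi)-f_0\big)+rq(\phi_0,\bar\phi)\le-s+(1+R)\tau\le-R\tau\le-R\|u\| .
\end{equation}
So $\bar\phi$ satisfies \eqref{reach}, and we choose $\phi_*$ as in Case~1. If $f(\phi)+c_u(\phi_*,\phi)\xi\preceq f_*$, then $g(f(\phi)-f(\bar\phi))+rq(\bar\phi,\phi)\le R\|u\|$. Adding \eqref{room} shows that $\phi\in S$. Hence $\phi\in T$, and we conclude as in Case~1. \h

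The next theorem shows that recurrence cannot be weakened.

\begin{Theorem}{\bf (necessity of recurrence).}\label{nec} Let $\Phi$ be closed and not recurrent, let $\varepsilon,\lambda,\delta>0$, and put $r:=\varepsilon/\lambda$. Then there are $f:\Phi\to(0,\varepsilon]$ and $a_0\in\Phi$ with the following properties. Assumptions {\bf (A1)}--{\bf (A3)} hold for $P=\R$, $K\equiv\R_+$, $\xi=1$, $\beta=\varepsilon$, and the initial pair $a_0$. Yet for every $u$ with $\|u\|\le\delta$ and every $a\in\Phi$ with $f(a)\le f(a_0)$ there is $\phi\in\Phi$ such that
\[
f(\phi)+c_u^+(a,\phi)<f(a).
\]
\end{Theorem}
{\bf Proof.} There are a balanced process $\{\phi_n\}$ and $\eta>0$ such that the event
\[
B:=\{d(\omega_m,\omega_n)\ge2\eta\ \text{ for all }m\ne n\}
\]
has positive probability. Put $L:=r+\delta(2+4R)$ and $t_k:=\min\{1/4,\,2^{-k-3}\varepsilon/L\}$.

We choose $n_0<n_1<\cdots$ inductively. Let $Z_k$ be the finite set of all values of $\omega_{n_j}$ for $j<k$. On $B$, each point of $Z_k$ is at distance less than $\eta$ from at most one $\omega_n$. Also $\Pr(B|\F_n)\to1$ a.s.\ on $B$ by L\'evy's theorem, and $e_n\to0$ a.s. So we can take $n_k$ large enough that the event
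\[
G_k:=\big\{\Pr(B|\F_{n_k})>1-t_k,\ \ e_{n_k}\le t_k^2,\ \ \dist(\omega_{n_k},Z_k)\ge\eta\big\}\in\F_{n_k}
\]
satisfies $\Pr(B\setminus G_k)<2^{-k-1}\Pr(B)$. Let $A_k$ be the nonempty finite set of values of $\phi_{n_k}$ on $G_k$. Ways belonging to different sets $A_k$ are at distance at least $\eta$.

Define $f:=2^{-k-1}\varepsilon$ on $A_k$ and $f:=\varepsilon$ elsewhere on $\Phi$, and pick $a_0\in A_0$. A convergent sequence in $\bigcup_kA_k$ eventually lies in a single $A_k$. It then has a constant subsequence, whose value is its only limit. Hence all level sets of $f$ are closed. Assumption {\bf (A3)} holds with $\beta=\varepsilon$ because $f>0$ and $f(a_0)=\varepsilon/2$.

Let $f(a)\le f(a_0)$. Then, for some $k$, the pair $a$ is the value of $\phi_{n_k}$ on an atom $G\subset G_k$ of $\F_{n_k}$. Put $Q:=\Pr(\cdot|G)$. Since $Q(B)>1-t_k$ and $\Pr(B\setminus G_j)\to0$, there is $j>k$ with $Q(G_j)>1-t_k$. By \eqref{en} and Markov's inequality, the event
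\[
J:=G\cap G_j\cap\{q(a,\phi_{n_j})\le t_k\}
\]
satisfies $Q(J)\ge1-2t_k\ge1/2$. The random vector $v:=\rho(\phi_{n_j})-\rho(a)$ has $\|v\|\le R$, and $\|\Ex_Qv\|\le t_k$ by \eqref{en}. Its average over $J$ thus has norm at most $(2+4R)t_k$. If $\|u\|\le\delta$, then $\langle u,v\rangle\le\delta(2+4R)t_k$ at some point of $J$. The value $\phi\in A_j$ of $\phi_{n_j}$ at that point satisfies
\[
c_u^+(a,\phi)\le Lt_k<2^{-k-2}\varepsilon\le f(a)-f(\phi),
\]
which completes the proof. \h

Taking $E=\{0\}$, we find exactly when the ways can remain entirely free.

\begin{Corollary}{\bf (free ways).}\label{free} For a closed feasible set $\Phi$ the following are equivalent:

{\bf (a)} Whenever $(x_n,\omega_n)\in\Phi$ and $\sum_nq(x_n,x_{n+1})<\infty$, the sequence $\{\omega_n\}$ has a convergent subsequence.

{\bf (b)} For all data satisfying {\bf (A1)}--{\bf (A3)} and all $\varepsilon,\lambda>0$, some $\phi_*\in\Phi$ satisfies \eqref{reach} and \eqref{stay} with $u=0$.
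\end{Corollary}
{\bf Proof.} Let $E=\{0\}$. Condition (a) implies recurrence, since balanced processes have finite length a.s. If (a) fails for some sequence, then by the completeness of $Y$ it has a subsequence whose ways are uniformly separated. That subsequence is a deterministic balanced process, so recurrence fails. It remains to apply Theorems~\ref{main} and \ref{nec}. \h

\begin{Remark}{\bf (comparison with the original theorem).} {\rm Condition (a) holds when $Y$ is compact. Taking $x=x_*$ and $u=0$ in \eqref{stay} shows that $f_*$ is Pareto minimal in $f(x_*,\Omega(x_*))$ with respect to $K[f_*]$. In place of {\bf (A3)}, it is assumed in \cite[Theorem~3.4]{bms1} that $f(\Phi)\subset M+\Theta$ for a bounded set $M$ and a closed convex cone $\Theta$, and that $\xi\notin-\Theta-K[f_0]$. If {\bf (A3)} fails, then $n\xi\in f_0-M-\Theta-K[f_0]$ for all $n$, whence $\xi\in-\cl(\Theta+K[f_0])$. So Corollary~\ref{free} contains that theorem provided that $\xi\notin-\cl(\Theta+K[f_0])$.

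The closure cannot be omitted. Take $X=\{0,1,2,\ldots\}$ with the usual distance, a single way, $K\equiv\R^3_+$, $\xi=(0,1,0)$, and
\[
\Theta=\{(a,b,c)\,|\,a\le0,\ c\ge0,\ b^2\le-ac\},\qquad f(n)=(-n^2,-n,0)\in(0,0,-1)+\Theta .
\]
If $(a,b,c)\in\Theta$ and $(a,b,c)\le-\xi$, then $c=0$ and so $b=0$, which is impossible. Thus $\xi\notin-\Theta-\R^3_+$. But $f(n+1)+\xi\preceq f(n)$ for all $n$, so there is no trap for $\varepsilon=\lambda=1$.}
\end{Remark}

\section{Applications to Goal Systems and Scalar Minimization}

\subsection{Which Feasible Sets Are Recurrent}

A closed bounded convex set has the RNP if and only if every martingale with values in it converges a.s. A Banach space has the RNP if its unit ball does. Reflexive spaces and separable dual spaces are examples; see \cite{bourgin,du}. We also use the fact that $\Ex(U|\F_n)\to U$ a.s.\ for every Bochner integrable $U$ that is measurable with respect to the $\sigma$-algebra generated by all the $\F_n$ \cite[Chapter~V]{du}.

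Part (a) below adapts Edgar's argument for the three-space property of the RNP (see \cite{du}). Part (b) rests on Chatterji's theorem on martingales with weakly compact paths \cite{ch76}, whose short proof we include.

\begin{Proposition}{\bf (sufficient conditions for recurrence).}\label{suff} Let $Y$ be a closed bounded subset of $E$ with the norm metric, and let $\rho$ be the inclusion. Then $\Phi$ is recurrent in each of the following cases:

{\bf (a)} $\Omega(x)\subset\sigma(x)+C$ for all $x$, where $\sigma:X\to E$ is bounded and sequentially continuous and $C$ is a closed bounded convex set with the RNP.

{\bf (b)} Whenever $(x_n,\omega_n)\in\Phi$ and $\sum_nq(x_n,x_{n+1})<\infty$, the sequence $\{\omega_n\}$ has a subsequence that converges weakly in $E$.
\end{Proposition}
{\bf Proof.} Take a balanced process. Since $\sum_m\Ex\|b_m\|<\infty$, the limits $M_n:=\lim_m\Ex(\omega_m|\F_n)$ exist. They form a bounded martingale, and $\|M_n-\omega_n\|\le e_n\to0$ a.s.\ by \eqref{en}. It suffices to show that $M_n$ converges a.s.

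In case (a), the means converge a.s.\ by {\bf (H1)}. So $\sigma(x_n)$ converges a.s.\ to a bounded strongly measurable $U$. The martingale
\[
M_n-\Ex(U|\F_n)=\lim_m\Ex\big(\omega_m-\sigma(x_m)\,\big|\,\F_n\big)
\]
takes values in $C$ and hence converges a.s. Therefore $M_n$ converges a.s.

In case (b), all $\omega_n$ and $M_n$ take values in a closed separable subspace $E_0$. Choose $w_i\in E^*$ with $\|v\|=\sup_i|\langle w_i,v\rangle|$ on $E_0$. Almost surely, a subsequence of $M_n$ converges weakly to some $M\in E_0$, and all the real martingales $\langle w_i,M_n\rangle$ converge. Their limits are $\langle w_i,M\rangle$. Thus $\|M-v\|$ is measurable for each $v\in E_0$, so $M$ is strongly measurable, and it is bounded. Testing with the $w_i$ gives $M_n=\Ex(M|\F_n)$. Hence $M_n\to M$ a.s. \h

\subsection{Traps in the Allocation Model}

\begin{Corollary}{\bf (allocation of resources in $L^1$).}\label{alloc} In the model \eqref{model}, with $\rho$ the inclusion into $E=(L^1[0,1])^m$, the conclusions of Theorem~{\rm\ref{main}} hold for all data satisfying {\bf (A1)}--{\bf (A3)}, with an arbitrarily small price $u\in(L^\infty[0,1])^m$.
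\end{Corollary}
{\bf Proof.} The quasimetric $q$ is equivalent to the $L^1$ distance, and {\bf (H1)} and {\bf (H2)} hold. A sequence $\{x_n\}$ of finite length converges in $L^1$ and is thus uniformly integrable. So is each $\{\omega_n^j\}$, since $0\le\omega_n^j\le x_n$. The Dunford--Pettis theorem gives condition (b) of Proposition~\ref{suff}. \h

\noindent{\bf Comments.} The trap is worthwhile to reach for the agent's actual payoff and initial preference. By \eqref{stay}, its payoff is Pareto minimal among all allocations of $x_*$ whose expenditure does not exceed that of $\omega_*$. Both kinds of resistance to change are needed here.

{\bf (A) The cost of means alone is not enough.} This is shown by the payoff \eqref{chat}.

{\bf (B) A price alone is not enough.} If the means were free, the agent would face the single feasible set $Y$. Let $I_n$ be the dyadic interval of length $2^{-n}$ containing a uniformly distributed point. Then $\omega_n=(2^n{\bf 1}_{I_n},0,\ldots,0)$ is a martingale in $Y$ with $\|\omega_m^1-\omega_n^1\|_1\ge1$ for $m\ne n$. So recurrence fails and Theorem~\ref{nec} applies.

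{\bf (C) Worthwhile sequences still need not have lower bounds.} Fix any price $u$, and take \eqref{chat} with $x=1$. For suitable signs and along a subsequence, the allocations $\omega^{1,2}=(1\pm\chi_n)/2$ have nonincreasing expenditures and payoffs decreasing to $0$. As $f>0$, this sequence of worthwhile changes has no lower bound. Thus the hypothesis of the general minimal element theorem \cite[Theorem~3.7]{hz} fails on $\Phi$ at every price.

\subsection{Between the Principles of Ekeland and Stegall}

In the next result the subspace need not be complemented, and the whole space need not have the RNP.

\begin{Corollary}{\bf (Ekeland's principle modulo a subspace).}\label{es} For a closed subspace $N$ of a Banach space $E$ the following are equivalent:

{\bf (a)} $N$ has the RNP.

{\bf (b)} For every closed bounded $Y\subset E$, every lower semicontinuous $f:Y\to\R$ bounded below, every $\omega_0\in Y$, and all $r,\delta>0$, there are $\omega_*\in Y$ and $u\in E^*$ with $\|u\|<\delta$ such that
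\[
f(\omega_*)+r\dist(\omega_*-\omega_0,N)\le f(\omega_0),
\]
\[
f(\omega)+r\dist(\omega-\omega_*,N)+\langle u,\omega-\omega_*\rangle\ge f(\omega_*)\quad\text{for all }\omega\in Y .
\]
\end{Corollary}
{\bf Proof.} Assume (a). Let $\pi:E\to E/N$ be the quotient mapping, $X:=\cl\pi(Y)$ with the quotient distance, and $\Omega(x):=Y\cap\pi^{-1}(x)$. By the Bartle--Graves theorem \cite[Chapter~1]{bl}, $\pi$ has a continuous right inverse $\sigma$ that is bounded on bounded sets. Hence $\Omega(x)\subset\sigma(x)+C$ for a ball $C$ of $N$, and $\Phi$ is recurrent by Proposition~\ref{suff}(a). If \eqref{slack} fails, take $\omega_*=\omega_0$ and $u=0$. Otherwise use the last assertion of Theorem~\ref{main}.

If (a) fails, there are $\eta>0$ and a martingale $\{\omega_n\}$ in the unit ball $Y$ of $N$, adapted to finite $\sigma$-algebras, with $\|\omega_{n+1}-\omega_n\|\ge2\eta$ everywhere \cite[Chapter~2]{p16}. For each $v\in N$ the bounded submartingale $\|\omega_n-v\|$ converges a.s., and its limit is at least $\eta$ by the triangle inequality. So we can choose $n_0<n_1<\cdots$ such that, with probability at least $1-2^{-k-2}$, the point $\omega_{n_k}$ is at distance at least $\eta/2$ from all values of $\omega_{n_j}$, $j<k$. The martingale $\{\omega_{n_k}\}$ is then $\eta/2$-separated with probability at least $1/2$. Theorem~\ref{nec}, with $X$ a single point, contradicts (b). \h

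For $N=E$, assertion (b) gives the attainment part of Stegall's theorem. For $N=\{0\}$, the linear term is absorbed by the distance and we recover Ekeland's inequality with the rate $r+\delta$.

\section{Conclusion}

For closed feasible sets and under {\bf (H1)} and {\bf (H2)}, Theorems~\ref{main} and \ref{nec} determine exactly when an arbitrarily small charge on one linear expenditure guarantees a variational trap for all data satisfying {\bf (A1)}--{\bf (A3)}. The answer is recurrence, and it is the same for scalar payoffs as for transitive variable ordering structures. Two questions are left open: what replaces recurrence when the resource mapping is unbounded, and when a single price can serve all initial positions.

\end{document}
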